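# Read Backwards: Scan Order and the Escape of Lock-Free SGD from Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A thread running lock-free stochastic gradient descent (SGD) reads the shared model in one loop over the coordinates and updates it in another. We ask whether the relative order of these loops matters against a strong adaptive scheduler. At a saddle point, it matters exponentially.

Consider $n$ threads, interval contention $\tau$, step size $\alpha$, Gaussian gradient noise, and a saddle with one negative eigenvalue $-\lambda$. Apart from an additive term that sequential SGD also pays, we show that the worst-case escape time is
$$\frac1{\alpha\lambda}\exp\Big(\Theta\big(\alpha\lambda n^2(\ell+\log(\tau/n))\big)\Big),$$
where $\ell$ is the length of the longest common subsequence of the read order and the write order. The standard algorithm in dimension $d$ has $\ell=d$. Two threads running it can be held for $e^{\Omega(d)}$ iterations at a saddle that one thread leaves in $O(\log d)$. Reversing the read loop gives $\ell=1$ and restores the $O(\log d)$ bound against every scheduler with the same contention, without any added synchronization.

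## 1 Introduction

**Background.** Noise helps SGD on non-convex objectives. Near a strict saddle point, it moves the iterate slightly along a direction of negative curvature, and the gradient then amplifies this displacement geometrically. Sequential SGD therefore leaves saddles quickly [8, 9].

**Lock-Free SGD.** In the Hogwild! implementation [19], threads read and update a shared model one coordinate at a time. Alistarh, De Sa and Konstantinov [1] studied this algorithm against the strong adversary of distributed computing, which schedules every step after seeing all earlier coin flips. For strongly convex objectives, they bounded the slowdown by a term proportional to $\sqrt{\tau n d}$. Attacks on training through a malicious thread scheduler have since been demonstrated [20].

In the pseudocode of [1], the read loop and the write loop both run from $1$ to $d$. Their bound does not use the direction of the read loop, but the adversary can use it. It can move a reader and a writer through the array side by side, and decide at each coordinate, knowing the value about to be added, whether the reader sees that value. We ask how much this freedom is worth, and whether a different loop order removes it.

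**Contribution.** We answer both questions at saddle points, for every read order. Let $\ell$ be the length of the longest common subsequence of the two orders, and put
$$B=\alpha\lambda n^2\big(\ell+\log(\tau/n)\big).\tag{1}$$
Under the assumptions of Section 3, we prove the following.

- A strong adversary can hold the algorithm at a saddle for $e^{\Omega(B)}/(\alpha\lambda)$ iterations once $B$ is large (Theorem 5). For the standard order, this holds for all but an exponentially small fraction of unstable directions.
- No strong adversary can do better, up to the constant in the exponent. An oblivious adversary causes no exponential slowdown at all (Theorem 7).
- Reading backwards removes the dimension from the exponent. This gives an exponential separation between two programs that differ only in the direction of one loop (Corollary 8).

We also show that, with the standard order and exact gradients, two threads can be driven into a strict saddle from a random initial point (Proposition 6).

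**Techniques and Related Work.** The sets of coordinates on which a reader can miss an update form a family of VC dimension $\ell$. The lower bound uses a shattered set to bias every view against the current displacement. The upper bound expands the execution as a series in these missed sets and bounds each term by chaining, uniformly over all schedules.

Work following [1] has sharpened the dependence of first-order rates on delays when reads and writes are atomic [10, 18, 23]. The closest results on saddles are due to Wang, Shen and Zhao [22], for perturbed asynchronous SGD with consistent reads, and Bornstein et al. [4], for perturbed asynchronous coordinate descent. Both obtain polylogarithmic dependence on $d$. Both adapt the comparison of two nearby trajectories used in [9], which is unavailable when the schedule reacts to the perturbation. To our knowledge, no escape bound was known against a strong adversary, and no convergence bound for SGD was known to depend on the scan order. The exponential lower bound of Du et al. [7] is of a different kind, as it concerns noiseless sequential descent through a chain of saddles.

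Several ingredients are borrowed. Reading a multi-word value in the direction opposite to its writer is Lamport's idea [11]. Biasing a random walk by withholding increments, and the resulting scale $n^2$, come from shared coins and randomized consensus [2, 3]. Cheung, Cole and Tao [6] stall asynchronous coordinate descent on a convex objective by choosing which recent updates are read. We use perturbed iterates [17] with the "after read" labeling of [12].

## 2 Model

**Asynchronous Shared Memory.** We use the model of [1]. There are $n\ge2$ threads and registers $X[1],\dots,X[d]$ that support atomic `read` and `fetch&add`. Memory is sequentially consistent.

**The Adversarial Scheduler.** A scheduler chooses which thread takes the next step, and drawing noise counts as a step. A *strong* scheduler sees the entire past, including all noise already drawn. An *oblivious* scheduler fixes the interleaving in advance. The threads perform $T$ iterations in total, and all of them complete.

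**Contention Bound.** Each iteration overlaps in time with at most $\tau$ others, where $\tau\ge 2n$ is an integer. Thus $\tau$ is an upper bound on the quantity $\tau_{\max}$ of [1].

## 3 Background on SGD near a Saddle Point

Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and $c_0\le 1/64000$ is a sufficiently small absolute constant. We have not optimized any of them. We make three assumptions.

- **Saddle.** For all $x$ we have $\|\nabla f(x)-Hx\|\le\rho\|x\|^2$. The matrix $H$ is symmetric, $Hu=-\lambda u$ for a unit vector $u$, and the eigenvalues of $H$ on $u^\perp$ lie in $[\mu,L]$. We take $0<\mu\le\lambda\le L$ and write $\kappa=L/\mu$. This covers every non-degenerate saddle of index one, moved to the origin, of a function with Lipschitz Hessian.
- **Noise.** A stochastic gradient at $v$ is $\nabla f(v)+\xi$, with fresh $\xi\sim N(0,\sigma^2\mathrm{Id})$. We write
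$$W=\lceil 1/(\alpha\lambda)\rceil,\qquad \nu=\sigma\sqrt{\alpha/\lambda}.$$
Over $W$ iterations, the noise added along $u$ has variance $\alpha^2\sigma^2W\in[\nu^2,2\nu^2]$.
- **Parameters.** The escape radius $r\ge\nu$ and the other parameters satisfy
$$\alpha L\tau\le c_0,\qquad \rho\kappa^3\Big(r+\frac{\sigma^2(d+\log T)}{\mu^2\nu}\Big)\le c_0\mu.\tag{2}$$

The first condition in (2) is the classical step-size condition for delayed gradients. The second is vacuous for quadratics, and in general holds when $r$ and $\sigma$ are polynomially small. The exponent $B$ depends on neither $r$ nor $\sigma$.

We use four standard facts.

- **(F1)** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $h$ with probability at most $e^{-h^2/2}$ [5, Theorem 5.6].
- **(F2)** The partial sums $\Sigma_k$ of independent centered Gaussians of total variance at most $V$ satisfy $\Pr[\max_k|\Sigma_k|\ge h]\le2e^{-h^2/(2V)}$, by Doob's inequality.
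- **(F3)** For any probability measure and $0<\epsilon<1$, the indicators of a family of VC dimension at most $\ell$ have an $\epsilon$-net in $L^2$ of size at most $(2/\epsilon)^{C\ell}$ [21, Theorem 8.3.18].
- **(F4)** Let $\eta$ be a centered Gaussian vector with covariance at most $\mathrm{Id}$. If a subset $\mathcal V$ of the unit ball has covering numbers $\mathcal N(\epsilon)$, then $\mathbb E\sup_{w\in\mathcal V}|\langle w,\eta\rangle|\le C\int_0^1\sqrt{\log (2\mathcal N(\epsilon))}\,d\epsilon$. This is Dudley's inequality [21, Theorem 8.1.3].

## 4 Lock-Free SGD with a General Read Order

Fix a permutation $\pi$ of $\{1,\dots,d\}$. The model starts at $X=0$, and each thread runs the following code.

```
Algorithm 1
while count.fetch&add(1) < T:
    for j = π(1), ..., π(d):   v[j] ← X[j].read()
    draw ξ and set g ← ∇f(v) + ξ
    for j = 1, ..., d:         X[j].fetch&add(−α·g[j])
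```

Here $\ell$ is the length of the longest increasing subsequence of $\pi$. The identity permutation gives the algorithm of [1].

**Iteration Ordering.** Number the iterations $0,\dots,T-1$ in the order in which they draw their noise. Then $\xi_t$ is independent of everything that precedes its draw, including the view $v_t$. Ordering by first writes would lose this property, because a strong adversary sees the noise before it schedules the write.

Define the accumulator $x_t=-\alpha\sum_{s<t}g_s$. The final content of the memory is $x_T$. Put
$$z_t=\langle u,x_t\rangle,\qquad M_t=\max_{s\le t}|z_s|.$$
The algorithm **escapes** if $M_T\ge r$.

**Missed Updates.** For $s<t$, let $S_{s,t}$ be the set of coordinates that iteration $t$ reads before iteration $s$ updates them. Let $P_S$ denote the coordinate projection onto $S$. Then
$$e_t:=v_t-x_t=\alpha\sum_{s<t}P_{S_{s,t}}g_s.\tag{3}$$
Call $(s,t)$ a *conflict* if $S_{s,t}\ne\emptyset$.

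**Lemma 1.** *Each iteration is in at most $\tau$ conflicts. Every conflict has $t-s\le2\tau$. Among any $k$ iterations there are at most $nk$ conflicts.*

*Proof.* Conflicting iterations overlap, which gives the first claim. Together, their time intervals cover the time between their two draws. Every iteration numbered between them therefore overlaps one of them, which gives the second claim. For the third, charge each overlapping pair to the member that starts later. At most $n-1$ other iterations are running when an iteration starts. ∎

**Lemma 2.** *All sets $S_{s,t}$ belong to a family $\mathcal S$ that depends only on $\pi$ and has VC dimension at most $\ell$.*

*Proof.* Write $i\prec j$ if $i<j$ and $\pi$ lists $j$ before $i$. Let $\mathcal S$ be the family of sets that contain $j$ whenever they contain some $i\prec j$.

Suppose $i\in S_{s,t}$ and $i\prec j$. Then four steps occur in this order: $t$ reads $j$, $t$ reads $i$, $s$ writes $i$, and $s$ writes $j$. Hence $j\in S_{s,t}$, so $S_{s,t}\in\mathcal S$. A set shattered by $\mathcal S$ contains no pair $i\prec j$, and so forms an increasing subsequence of $\pi$. ∎

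**Motion in the Unstable Direction.** Define $q_t=\nabla f(v_t)-Hv_t$ and $y_t=-\langle u,\nabla f(v_t)\rangle/\lambda$. Then
$$z_{t+1}=z_t+\alpha\lambda y_t-\alpha\langle u,\xi_t\rangle,\qquad y_t=\langle u,v_t\rangle-\langle u,q_t\rangle/\lambda.\tag{4}$$
Sequential SGD on a quadratic has $y_t=z_t$. Our main lemma, proved in the Appendix, bounds how far any scheduler can move $y_t$ from $z_t$. A *pattern* is an array $p=(S_{s,t})_{s<t<T}$ that arises from some schedule obeying the contention bound.

**Lemma 3.** *For each pattern $p$ and each $t<T$ there is a linear function $\omega^p_t$ of $(\xi_0,\dots,\xi_{T-1})$ with the following properties. For an interval $I$ of iterations, put $D^p_I=\sum_{t\in I}|\omega_t^p|$ and $D_I=\max_pD_I^p$.*

*(a) There is an event $\mathcal E$, of probability at least $1-1/T$, on which every $t<T$ with $M_t\le r$ satisfies*
$$\frac{\|q_t\|}{\lambda}\le\frac{\nu+M_t}{100},\qquad |y_t-z_t-\omega^p_t|\le\frac{\nu+M_t}{100},$$
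*where $p$ is the pattern of the execution.*

*(b) $\mathbb E D_I\le C(|I|+\tau)\,\nu\sqrt B$. For each fixed $p$, $\mathbb E D^p_I\le4|I|\alpha\sigma\sqrt\tau$.*

*(c) Each of $D_I$ and $D_I^p$ exceeds its mean by more than $4\alpha\sigma\tau\sqrt{|I|}\,h$ with probability at most $e^{-h^2/2}$.*

*The constant $C$ does not depend on $c_0$.*

## 5 An Exponential Lower Bound via Adversarial Interleaving

**Setup.** Call $u$ *spread* if it is supported on an increasing subsequence $J$ of $\pi$ and $\|u\|_1\ge\sqrt\ell/2$. Spread directions exist for every $\pi$: take the normalized indicator of a longest increasing subsequence. For the identity, a uniformly random $u$ is spread with probability $1-e^{-\Omega(d)}$, since $\|u\|_1/\sqrt d$ concentrates around $\sqrt{2/\pi}$.

Assume that $u$ is spread and that $r\ge\nu\sqrt B$. The adversary groups the iterations into consecutive *rounds* of length $m$ and tries to keep $|z_t|$ below a level $R$. The *sign* of the round starting at index $a$ is $\varepsilon=1$ if $z_a>0$, and $\varepsilon=-1$ otherwise. Let $\theta$ be the first $t\le T$ with $|z_t|\ge R$, and let $\theta=\infty$ if there is none.

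**Lemma 4.** *Let $\Lambda\ge1$ and $\alpha\lambda m\Lambda\le1/8$. Then $\theta=\infty$ whenever the following three conditions hold.*

1. *In every round, the sum of $|y_t|$ over the indices $t<\theta$ is at most $\Lambda mR$.*
2. *Every complete round other than the first, all of whose indices are below $\theta$, has $\varepsilon\sum_t y_t\le-mR$.*
3. *For all $a<a'\le T$, we have $\big|\alpha\sum_{a\le t<a'}\langle u,\xi_t\rangle\big|\le R/4+\alpha\lambda R(a'-a)$.*

*Proof.* Suppose $z_\theta\ge R$; the other case is symmetric. Let $a<\theta$ be the last start of a round with $z_a\le0$, which exists because $z_0=0$. Apply condition 1 to the first and last rounds that meet $[a,\theta)$. The rounds between them have sign $1$, so condition 2 gives
$$\sum_{a\le t<\theta}y_t\le2\Lambda mR-R(\theta-a-2m).$$
By (4) and condition 3, $z_\theta\le4\alpha\lambda m\Lambda R+R/4<R$, a contradiction. ∎

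**Adversarial Strategy.** The adversary uses one of two strategies, according to which term dominates (1).

*Filtering, used when $\log(\tau/n)\le6\ell$.* Set $m=\lfloor n/2\rfloor$ and $R=\alpha m\sigma\sqrt\ell/24$. Two teams of $m$ threads perform alternate rounds. One team reads while the other writes the gradients of the previous round.

For each $j\in J$ in increasing order, advance both teams until every thread is about to access $X[j]$. This is possible because both loops visit $J$ in the same order. Then schedule one step of:

1. each writer $s$ with $\varepsilon u_jg_s[j]\ge0$, where $\varepsilon$ is the sign of the readers' round;
2. each reader;
3. each remaining writer.

After the last element of $J$, let both teams finish their loops. Only then let the readers draw their noise. Each iteration overlaps at most $3m-1<2n$ others.

*Hoarding, used when $\log(\tau/n)>6\ell$.* Set $m=2\lfloor\tau/2\rfloor$, $\phi=\frac12\sqrt{\log(\tau/n)}$ and $R=\alpha(n-1)\phi\sigma/8$. Run iterations one at a time. Call iteration $t$ *useful* if $-2\phi\sigma\le\varepsilon\langle u,\xi_t\rangle\le-\phi\sigma$. Suspend the first $n-1$ useful iterations of each round before they write, and complete them at the end of the round. The contention is below $\tau$, and no loop is ever interrupted.

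**Analysis.** In both cases $c\nu\sqrt B\le R\le\nu\sqrt B\le r$. The bound of Theorem 5 is trivial for bounded $B$, so we may assume $B\ge1$ and $R\ge\nu$. On $\mathcal E$, the right-hand sides in Lemma 3(a) are then at most $R/50$ for $t<\theta$. We check conditions 1 and 2 on $\mathcal E$ for each strategy.

*Filtering.* Let $t$ belong to the round starting at $a\ge m$. Its view contains none of the updates of its own round, and all updates with index below $a-m$. On $J$, it misses exactly those entries of the previous round for which $\varepsilon u_jg_s[j]<0$. Since $\min(w,0)=(w-|w|)/2$,
$$\varepsilon\langle u,v_t\rangle=\varepsilon\,\frac{z_a+z_{a-m}}2-\frac\alpha2\sum_{s=a-m}^{a-1}\sum_j|u_jg_s[j]|.\tag{5}$$

Condition on the execution up to the moment when the previous round has finished reading. The double sum is a $\sigma\sqrt m$-Lipschitz function of that round's standardized noise. Shifting a centered Gaussian can only increase its expected absolute value, so the mean of the sum is at least $m\sigma\sqrt{2/\pi}\,\|u\|_1\ge0.398\,m\sigma\sqrt\ell$. By (F1), the sum is at least $m\sigma\sqrt\ell/4$ except with probability $e^{-m\ell/100}$. In that case, for $t<\theta$, equation (5) gives $\varepsilon\langle u,v_t\rangle\le R-3R$. By (4), $\varepsilon y_t\le-R$, which gives condition 2.

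For condition 1, apply Lemma 3 with $2n$ in place of $\tau$, and let $I$ be the round. Parts (b) and (c), with $h=\sqrt{m\ell}$, give $D_I\le CmR$ except with probability $e^{-m\ell/2}$. Part (a) gives $|y_t|\le|\omega^p_t|+2R$ for $t<\theta$. So condition 1 holds with an absolute constant $\Lambda$.

*Hoarding.* Since $\phi>1.22$, each iteration is useful with probability at least $\phi e^{-2\phi^2}/\sqrt{2\pi}\ge0.48\sqrt{n/\tau}$. Given the past, the number of useful iterations in the first half of a round is binomial with mean at least $\sqrt{n\tau}/5\ge2n$. By the Chernoff bound, it is at least $n$ except with probability $e^{-\sqrt{n\tau}/40}$.

Let $w_t=\alpha\sum_s\langle u,\xi_s\rangle$, where $s$ ranges over the iterations that are suspended when $t$ reads. We always have $\varepsilon w_t\in[-16R,0]$. Outside the exceptional event, $\varepsilon w_t\le-8R$ throughout the second half of the round. For $t<\theta$, equations (3) and (4) give
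$$|y_t-w_t|\le1.02R+\alpha\lambda n\max_{s<t}|y_s|.$$
By induction, $|y_t-w_t|\le2R$ and $|y_t|\le18R$. Conditions 1 and 2 follow, with $\Lambda=18$.

*Union bound.* Each round fails with probability at most $2e^{-\beta}$, where $\beta=m\ell/100$ for filtering and $\beta=\sqrt{n\tau}/40$ for hoarding. In both cases $\beta\ge cB/(\alpha\lambda m)$. Since $B\ge1$ and $\alpha\lambda m\le1$,
$$e^{-\beta}\le(2/\beta)e^{-\beta/2}\le C\alpha\lambda m\,e^{-cB}.$$
There are at most $1+T/m$ rounds, so their total failure probability is at most $C(1+\alpha\lambda T)e^{-cB}$.

For condition 3, split the iterations into at most $1+\alpha\lambda T$ blocks of length at most $W$, all but the last of length exactly $W$. By (F2), the partial sums of $\alpha\langle u,\xi_t\rangle$ within a block stay below $R/16$ in absolute value, except with probability $2e^{-cB}$. If this holds in every block, then so does condition 3, because $[a,a')$ meets at most $2+(a'-a)/W$ blocks and each contributes at most $R/8$.

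Finally, $\alpha\lambda m\Lambda\le c_0\Lambda\le1/8$ when $c_0$ is small enough. Lemma 4 now gives the following.

**Theorem 5.** *Under the assumptions of Section 3, suppose that $u$ is spread and $r\ge\nu\sqrt B$. Then there is a strong adversary against which Algorithm 1 escapes with probability at most*
$$C(1+\alpha\lambda T)\,e^{-cB}+1/T.$$

Filtering can also bring the algorithm to a saddle. Sequential gradient descent from a random point almost surely avoids strict saddles [13]. The next statement, proved in the Appendix, shows that this fails with two threads.

**Proposition 6.** *Let $u=(1,\dots,1)/\sqrt d$ and $f(x)=\frac12\|x\|^2-\langle u,x\rangle^2$. Run Algorithm 1 forever from $x_0\sim N(0,\mathrm{Id})$, with two threads, the identity order, exact gradients and $\alpha\le1/100$. Under the filtering strategy, which has interval contention $2$, the accumulators converge to the strict saddle $0$ with probability at least $1-3e^{-c\alpha^2d}$.*

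## 6 Escape Upper Bounds in Asynchronous Shared Memory

### 6.1 Preliminaries

Put $\gamma=1+\alpha\lambda$ and $\Gamma=\gamma^W\in[2,3]$. For $a\le t\le a+W$, define
$$G_{a,t}=\alpha\sum_{i=a}^{t-1}\gamma^{t-1-i}\langle u,\xi_i\rangle.$$
The variable $G_{a,a+W}$ is a centered Gaussian of variance at least $\nu^2$. Applying (F2) to $\gamma^{a-t}G_{a,t}$ gives
$$\Pr\big[\max_t|G_{a,t}|\ge h\nu\big]\le2e^{-h^2/36}.\tag{6}$$

Let $I_i=[iW,(i+2)W)\cap[0,T)$. Suppose that $\mathcal E$ holds and the algorithm does not escape. Unrolling (4) and using Lemma 3(a), with $\alpha\lambda W\le2$, gives
$$\big|z_t-\gamma^{t-a}z_a+G_{a,t}\big|\le3\alpha\lambda D_{I_{\lfloor a/W\rfloor}}+0.06(\nu+M_t).\tag{7}$$
The variables $D_I$ depend only on the noise, so we can bound them without reference to the adversary.

### 6.2 Escape Analysis

**Theorem 7.** *Under the assumptions of Section 3, for every read order, every $u$ and every strong adversary, Algorithm 1 escapes with probability at least $0.9$ provided that*
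$$T\ge\frac{C}{\alpha\lambda}\Big(e^{CB}+\log\frac r\nu\Big).$$
*Against an oblivious adversary, the same holds with $B$ replaced by $0$.*

*Proof.* We wait for a block of noise too large for the adversary to cancel, and then show that the displacement grows geometrically.

By Lemma 3(b) and $\tau\le W$, we can choose $b\ge200$ with $b=O(1+\sqrt B)$ such that $3\alpha\lambda\,\mathbb ED_{I_i}\le b\nu/40$ for all $i$. Set
$$N=\lceil e^{20b^2}\rceil,\qquad k=\lceil\log_{1.5}(r/\nu)\rceil.$$
The hypothesis ensures $T\ge(N+k)W$. Let $a_0$ be the first $t$ with $|z_t|\ge b\nu$, or $NW$ if that is smaller, and put $a_j=a_0+jW$. Besides $\mathcal E$, we use three events, each of probability at least $0.99$.

*(i) For all $j\ge0$ and $i\le N+j$, we have $3\alpha\lambda D_{I_i}\le1.5^jb\nu/20$.* Apply Lemma 3(c) with $h=4\sqrt{\log(i+2)}$. Except with probability $\sum_{i\ge0}(i+2)^{-8}<0.01$, every $i$ satisfies
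$$3\alpha\lambda D_{I_i}\le\nu\big(b/40+96c_0\sqrt{\log(i+2)}\big).$$
For $i\le N+j$, the square root is at most $5b+j$. The right-hand side is then at most $\nu(b+j)/20\le1.5^jb\nu/20$.

*(ii) Some $i<N$ has $|G_{iW,(i+1)W}|>5b\nu$.* These $N$ events are independent, and each has probability at least $e^{-19b^2}$.

*(iii) For all $j<k$, we have $\max_t|G_{a_j,t}|\le1.5^jb\nu/10$.* Each $z_t$ is determined before $\xi_t$ is drawn, so the noise from the stopping time $a_0$ onward is again i.i.d. Now sum (6) over $j$, with $h=1.5^jb/10$.

Suppose that all four events hold and the algorithm does not escape. If $|z_t|<b\nu$ for all $t\le NW$, then (7) and (i) give, for every $i<N$,
$$|G_{iW,(i+1)W}|\le4b\nu+b\nu/20+0.12\,b\nu<5b\nu.$$
This contradicts (ii). Hence $M_{a_0}=|z_{a_0}|\ge b\nu$.

Write $Z_j=|z_{a_j}|$. We prove by induction on $j\le k$ that
$$Z_j\ge1.5^jb\nu\qquad\text{and}\qquad M_{a_j}\le2Z_j.$$
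The case $j=0$ was just shown. Assume the claim for some $j<k$, and let $E$ be the maximum of $|z_t-\gamma^{t-a_j}z_{a_j}|$ over $a_j\le t\le a_{j+1}$. Since $\Gamma\ge2$, we have $M_{a_{j+1}}\le\Gamma Z_j+E$. By (7), (i) and (iii),
$$E\le0.15Z_j+0.06(4Z_j+E),$$
so $E\le Z_j/2$. Therefore
$$Z_{j+1}\ge(\Gamma-\tfrac12)Z_j\ge1.5Z_j,\qquad M_{a_{j+1}}\le(\Gamma+\tfrac12)Z_j\le2Z_{j+1}.$$
This completes the induction. It gives $Z_k\ge r$, a contradiction.

An oblivious adversary fixes the pattern $p$ in advance, so we may use $D_I^p$ in place of $D_I$. Lemma 3(b) gives $\alpha\lambda\,\mathbb ED^p_{I_i}\le16\nu\sqrt{\alpha\lambda\tau}\le\nu$, and $b=200$ suffices. ∎

## 7 Reversed Algorithm with Fast Escape

The order $\pi=(d,d-1,\dots,1)$ is the only one with $\ell=1$. Under it, a reader and a writer cross at most once, so the missed coordinates always form a suffix. The exponent becomes $B=\alpha\lambda n^2\log(e\tau/n)$.

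**Corollary 8.** *Let $u=(1,\dots,1)/\sqrt d$ and*
$$f(x)=\tfrac12\|x\|^2+2\cos\langle u,x\rangle,$$
*whose critical points are a saddle at $0$ and two global minima. Take $n=2$, $\tau=4$, $r=c_0/2$, $\sigma=d^{-2}$, and any fixed $\alpha\le c_0/4$. For all large $d$:*

- *If threads read from $1$ to $d$, some strong adversary prevents escape for $e^{\Omega(\alpha d)}$ iterations, with probability $1-e^{-\Omega(\alpha d)}$.*
- *If threads read from $d$ to $1$, the algorithm escapes within $O(\alpha^{-1}\log d)$ iterations with probability at least $0.9$, against every strong adversary.*

*Proof.* Here $H=\mathrm{Id}-2uu^\top$ and $\lambda=\mu=L=1$. Since $2|z-\sin z|\le z^2$, we may take $\rho=1$. For large $d$ and $\log T\le d$, condition (2) holds and $r\ge\nu\max(1,\sqrt B)$. For the forward order, $u$ is spread and $B\ge4\alpha d$, so Theorem 5 applies with $T=\lceil e^{c\alpha d}\rceil$ for a small enough $c$. For the reverse order, $B\le1$ and $\log(r/\nu)=O(\log d)$, so Theorem 7 applies. ∎

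## 8 Discussion

**Reversal versus Atomicity.** Hoarding works for every $u$ and never interrupts a loop, so it remains available when whole-vector reads and updates are atomic. For $\log(\tau/n)>6$, atomic operations would therefore improve on the reversed scan by at most a constant factor in the exponent.

**Learning Rates versus Scan Orders.** One can also avoid the trap by lowering the step size. With the standard order, $B=O(1)$ requires $\alpha\lambda=O(1/(n^2d))$, which stretches the basic time scale $1/(\alpha\lambda)$ to $\Omega(n^2d)$. With the reversed order, a time scale of order $n^2\log(e\tau/n)$ suffices, subject to (2). Fixing a random read order helps much less, since it has $\ell\approx2\sqrt d$ [14, 15].

**Why Do First-Order Bounds Miss the Order?** Analyses such as [1, 16] control the norm of $v_t-x_t$, and their bounds on this norm hold for every order. Escape depends on the component of $v_t-x_t$ along the single direction $u$. The order determines how much of the error the adversary can align with that direction.

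**Limitations.** Theorem 7 is local: it concerns a run started at a saddle of index one, with isotropic Gaussian noise. We have not proved global convergence to a local minimum against a strong adversary. Saddles of higher index, and the exact constant in the exponent, remain open.

## A Deferred Proofs

### A.1 Proof of Lemma 3

**Step 1: a linear equation for the gradients.** Put $H_+=H+\lambda uu^\top$ and $Q=\mathrm{Id}-\alpha H_+$. We have
$$g_t=H_+x_t-\lambda z_tu+He_t+\xi_t+q_t,$$
$$H_+x_{t+1}=QH_+x_t-\alpha H_+^2e_t-\alpha H_+(\xi_t+q_t).$$
Let $K_0=H$, and let $K_i=-\alpha Q^{i-1}H_+^2$ for $i\ge1$. Define three operators on sequences $w=(w_t)_{t<T}$ of vectors:
$$(\mathcal Aw)_t=w_t-\alpha\sum_{i=1}^tQ^{i-1}H_+w_{t-i},\qquad(\mathcal Kw)_t=\sum_{i=0}^tK_iw_{t-i},\qquad(\mathcal Pw)_t=\alpha\sum_{s<t}P_{S_{s,t}}w_s.$$
Only $\mathcal P$ depends on the pattern. Unrolling the recursion from $x_0=0$ and using (3) gives
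$$g=\mathcal A(\xi+q)-\lambda zu+\mathcal K\mathcal Pg,\qquad e=\mathcal Pg,\tag{8}$$
where $zu$ denotes the sequence $(z_tu)_t$.

We use the norms $\|w\|_\infty=\max_t\|w_t\|$ and $\|w\|_2=(\sum_t\|w_t\|^2)^{1/2}$. By Lemma 1 and Cauchy–Schwarz, $\mathcal P$ has norm at most $\alpha\tau$ in both.

In an eigenbasis of $H_+$, the operator $\mathcal A$ splits into scalar convolutions whose kernels have absolute sum at most $2$. Hence $\|\mathcal A\|_2\le2$. Since $\|Q^{i-1}H_+\|\le L(1-\alpha\mu)^{i-1}$, we also have $\|\mathcal A\|_\infty\le1+\kappa\le2\kappa$.

For $0\le h\le L$ and $i\ge0$,
$$h^2(1-\alpha h)^i\le\frac{h^2}{(1+i\alpha h/2)^2}\le\frac{L^2}{(1+i\alpha L/2)^2}.$$
Summing over $i$ gives
$$\sum_{i\ge0}\|K_i\|\le L+\alpha L^2\Big(1+\frac2{\alpha L}\Big)\le4L.\tag{9}$$
By (2), the operator $\mathcal R=\sum_{k\ge0}(\mathcal{KP})^k$ therefore has norm at most $2$ in both norms. Define
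$$g^0=\mathcal{RA}\xi,\qquad e^0=\mathcal Pg^0,\qquad\omega_t^p=\langle u,e^0_t\rangle.$$
For a fixed pattern these are linear in $\xi$, and
$$\|g^0\|_2\le4\|\xi\|_2,\qquad\|e^0\|_2\le4\alpha\tau\|\xi\|_2,\qquad|\omega_t^p|\le\alpha\sqrt\tau\,\|g^0\|_2.\tag{10}$$
Thus $D_I^p$ and $D_I$ are $4\alpha\tau\sqrt{|I|}$-Lipschitz in $\xi$, and (F1) gives part (c). Also, $\omega_t^p$ has standard deviation at most $4\alpha\sigma\sqrt\tau$, which gives the second claim of part (b).

**Step 2: one gradient, uniformly over patterns.** Let
$$Y_s=\max_p\max_{S\in\mathcal S}|\langle u,P_Sg^0_s\rangle|.$$
We show that $\mathbb EY_s\le C\sigma\sqrt\ell$.

Let $w\ne0$ lie in the unit ball. Apply Lemma 2 and (F3) to the measure with masses $w[j]^2/\|w\|^2$. This shows that $\{P_Sw:S\in\mathcal S\}$ has an $\epsilon$-net of size at most $(2/\epsilon)^{C\ell}$. Now fix matrices $U_1,\dots,U_k$ of norm at most $1$, and let
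$$\mathcal V=\{P_{S_k}U_k\cdots P_{S_1}U_1P_{S_0}u:\ S_0,\dots,S_k\in\mathcal S\}.$$
Choose such a net after each projection, starting from each point of the previous net. All the factors are contractions, so the errors add. Hence $\mathcal V$ has a $(k+1)\epsilon$-net of size at most $(2/\epsilon)^{C\ell(k+1)}$.

The sequence $\eta=\mathcal A\xi$ does not depend on the pattern, and each $\eta_t$ is a centered Gaussian with covariance at most $4\sigma^2\mathrm{Id}$. By (F4),
$$\mathbb E\max_{w\in\mathcal V}|\langle w,\eta_t\rangle|\le C\sigma\int_0^1\sqrt{\ell(k+1)\log\frac{2(k+1)}\epsilon}\,d\epsilon\le C(k+1)\sigma\sqrt\ell.\tag{11}$$

Expand $\langle u,P_S((\mathcal{KP})^k\eta)_s\rangle$ over the lags $i_1,\dots,i_k\ge0$ of $\mathcal K$ and the lags $j_1,\dots,j_k$ of $\mathcal P$. By Lemma 1, the latter lie in $\{1,\dots,2\tau\}$. Each term has the form
$$\alpha^k\big\langle u,\;P_SK_{i_1}P_{S_1}\cdots K_{i_k}P_{S_k}\,\eta_{s-i_1-j_1-\dots-i_k-j_k}\big\rangle,$$
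where terms with a negative time index are absent. Once the lags are fixed, the pattern enters only through $S_1,\dots,S_k\in\mathcal S$. Maximize each term separately and apply (11), taking for the $U$'s the nonzero symmetric matrices $K_i$ divided by their norms. Summing over the lags with (9) gives
$$\mathbb EY_s\le C\sigma\sqrt\ell\sum_{k\ge0}(k+1)(8\alpha L\tau)^k\le C\sigma\sqrt\ell.$$

**Step 3: summing over conflicts.** By (10), $Y_s$ is $4$-Lipschitz in $\xi$. Put $\bar Y=\max_s\mathbb EY_s+4\sigma\sqrt{2\log(\tau/n)}$. Integrating the tail bound (F1) gives $\mathbb E(Y_s-\bar Y)_+\le6\sigma n/\tau$.

Let $I'$ consist of $I$ and the at most $2\tau$ iterations that precede it. By Lemma 1, every pattern satisfies
$$D_I^p\le\alpha\sum_{\substack{\text{conflicts }(s,t)\\ t\in I}}Y_s\le\alpha n|I'|\bar Y+\alpha\tau\sum_{s\in I'}(Y_s-\bar Y)_+.$$
The right-hand side does not depend on $p$. Its mean is at most
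$$C|I'|\,\alpha n\sigma\sqrt{\ell+\log(\tau/n)}=C|I'|\,\nu\sqrt B,$$
which completes part (b).

**Step 4: the remainder.** Let $\mathcal E$ be the event that $\|\xi\|_\infty\le\Xi$, where $\Xi=\sigma(\sqrt d+2\sqrt{\log T})$. By (F1) and a union bound, $\Pr[\mathcal E]\ge1-1/T$. On $\mathcal E$, we prove by induction on $t$ that $M_t\le r$ implies
$$\|q_t\|\le\bar q:=\frac{\mu(\nu+M_t)}{400\kappa}.\tag{12}$$
Since $M_t$ is nondecreasing, the induction hypothesis gives $\|q_i\|\le\bar q$ for all $i<t$.

By (8), $e-e^0=\mathcal{PR}(\mathcal Aq-\lambda zu)$. The entries of this sequence up to index $t$ depend only on inputs with index below $t$. Hence, for $i\le t$,
$$\|e_i-e^0_i\|\le2\alpha\tau(2\kappa\bar q+\lambda M_t)\le4c_0(\nu+M_t),\qquad\|e_i^0\|\le4\alpha\tau\kappa\Xi\le\frac{4c_0\Xi}{\mu}.\tag{13}$$
In particular, $\|e_i\|\le\Delta:=\nu+M_t+\Xi/\mu$.

The component of the accumulator orthogonal to $u$ obeys
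$$x^\perp_{i+1}=Qx_i^\perp-\alpha\big(H_+e_i+\xi_i^\perp+q_i^\perp\big).$$
Since $Q$ has norm at most $1-\alpha\mu$ on $u^\perp$, we get $\|x_t^\perp\|\le(L\Delta+\Xi+\bar q)/\mu\le(\kappa+1)\Delta$. Thus $\|v_t\|\le M_t+\|x_t^\perp\|+\|e_t\|\le4\kappa\Delta$. Using $\Xi^2\le5\sigma^2(d+\log T)$ and (2),
$$\|q_t\|\le16\rho\kappa^2\Delta^2\le32\rho\kappa^2(\nu+M_t)\Big(2r+\frac{5\sigma^2(d+\log T)}{\mu^2\nu}\Big)\le\frac{160c_0\mu}{\kappa}(\nu+M_t)\le\bar q.$$
This proves (12), and with it the first inequality of part (a). The second follows from (12), (13) and the bound
$$|y_t-z_t-\omega_t^p|\le\|e_t-e_t^0\|+\|q_t\|/\lambda.\qquad∎$$

### A.2 Proof of Proposition 6

Here $x_t=x_0-\alpha\sum_{s<t}g_s$ and $g_t=Hv_t$, with $H=\mathrm{Id}-2uu^\top$. Write $|x|_*=\|x\|_1/\sqrt d$. Then $|u|_*=1$, $|\langle u,x\rangle|\le|x|_*$ and $|Hx|_*\le3|x|_*$.

By (F1), except with probability $3e^{-c\alpha^2d}$ we have $|x_0|_*\ge\sqrt d/2$ and $|z_0|\le\alpha\sqrt d/200$. Assume both, so that $|z_0|\le\alpha|x_0|_*/100$.

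Under filtering with two threads, $v_t=x_t+\alpha P_tg_{t-1}$ for some coordinate projection $P_t$, where $g_{-1}=0$. Put $A_t=|g_t|_*$. From
$$v_{t+1}-v_t=-\alpha(\mathrm{Id}-P_{t+1})g_t-\alpha P_tg_{t-1}$$
we get $|A_{t+1}-A_t|\le3\alpha(A_t+A_{t-1})$. By induction,
$$|A_{t+1}-A_t|\le7\alpha A_t,\qquad 0.93A_{t+1}\le A_t\le1.08A_{t+1}\qquad(t\ge0).\tag{14}$$

We claim that $|z_t|\le\alpha A_t/40$ for all $t$. This holds for $t=0$ and $t=1$, because $A_0\ge0.99|x_0|_*$ and $z_1=(1+\alpha)z_0$. Suppose it holds at $t-1$ and $t$, and let $\varepsilon$ be the sign of round $t$. Equation (5) with $m=1$, together with (14), gives
$$-0.6\,\alpha A_t\le\varepsilon\langle u,v_t\rangle\le-0.4\,\alpha A_t.$$
Since $\varepsilon z_{t+1}=|z_t|+\alpha\varepsilon\langle u,v_t\rangle$,
$$-0.6\,\alpha^2A_t\le\varepsilon z_{t+1}\le(1-16\alpha)\,\alpha A_t/40.$$
By (14), both endpoints are at most $\alpha A_{t+1}/40$ in absolute value, which proves the claim.

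Finally, $g_t-x_t=-2z_tu+\alpha HP_tg_{t-1}$, so $|g_t-x_t|_*\le4\alpha A_t$. It follows that $A_t\le2|x_t|_*$, and therefore
$$|x_{t+1}|_*\le(1-\alpha)|x_t|_*+4\alpha^2A_t\le(1-\alpha/2)|x_t|_*.$$
Hence $x_t\to0$. ∎
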